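\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\ER}{\exists\mathbb R}
\newcommand{\SLP}{\mathrm{PosSLP}}
\newcommand{\UV}{\textsc{UnivVuln}}
\newcommand{\OI}{\textsc{OutInd}}
\newcommand{\LR}{\textsc{LocRob}}
\newcommand{\ESC}{\textsc{Escape}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}

\title{Alternating Security Properties of ReLU Networks\\ in the Euclidean Norm}
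\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wurm recently placed the input-space security properties of ReLU networks
in the polynomial hierarchy, for polyhedral norms, and traced
$\ER$-hardness to uncertainty in the weights. One property without
quantifier alternation was shown to remain co-NP-complete in the Euclidean
norm. We determine what that norm costs after one alternation.

Deciding whether a Euclidean ball contains an input that is robust against
Euclidean perturbations is complete for $\ER^{\mathrm{NP}}$, the existential
theory of the reals with an NP oracle. So is the detection of additive
triggers of bounded Euclidean norm on a Euclidean ball of inputs. Although
no weight varies, these problems therefore lie in the polynomial hierarchy
if and only if $\ER$ does.

We also classify the cases with fewer balls. With $\ell_1$ or $\ell_\infty$
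perturbations the first problem is $\Sigma_2^{\mathrm P}$-complete. Over
polyhedral domains, Wurm's universal vulnerability and output
indistinguishability are $\Pi_2^{\mathrm P}$-complete in $\ell_1$ and
$\ell_\infty$, which was open, and in $\ell_2$ they are complete for co-NP
with oracles for SAT and PosSLP. All lower bounds hold for one hidden layer
followed by a ReLU output layer.
\end{abstract}

\section{Introduction}

Let $N$ be a ReLU classifier. The inputs that $N$ does not assign to a
given class form a union of polyhedral pieces, in general exponentially
many, and an input is robust when it keeps its distance from each of them.
In the $\ell_1$ and $\ell_\infty$ norms a neighbourhood of a polyhedron is
again a polyhedron, so the existence of a robust input is a sentence of real
addition. In this way Wurm \cite{W}, using Sontag's theorem \cite{Sontag},
places a family of security properties in the polynomial hierarchy
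$\mathrm{PH}$.

The same paper proves $\ER$-completeness once the weights are uncertain. It
proposes the distinction between inputs and parameters as the boundary
between $\mathrm{PH}$ and the real hierarchy, and it tests this proposal
once outside real addition. Inversion resistance is co-NP-complete in
$\ell_p$ for every fixed positive integer $p$ \cite[Prop.~7.3]{W}, the
explanation being that a lone convex inequality has nothing to compose
with.

We show how far this extends. Under an inner quantifier a norm is no longer
a lone inequality. It contributes one constraint for every polyhedral
piece, and the network chooses the pieces. These constraints all curve the
same way, which is already enough to evaluate arithmetic circuits. A second
norm, bounding the outer variable, curves the other way, and the two
together express the existential theory of the reals.

The Euclidean lower bounds are tight for a simple reason. The constraints
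are exponentially many, but they have degree two and short coefficients. A
Boolean oracle can therefore check all of them on a rational description of
the candidate input. The real and the Boolean difficulty of the problem
appear side by side, and neither is nested inside the other.

\subsection{Contributions}

For a class $\mathcal K$, let $\Sigma_2[\mathcal K]$ be the class obtained
by guessing a string and submitting it to one co-NP test and one
$\mathcal K$ test (Definition~\ref{def:class}).

\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item The existence of a Euclidean-robust input in a Euclidean ball is
complete for $\Sigma_2[\ER]=\ER^{\mathrm{NP}}$ (Theorem~\ref{thm:two}), and
so is the corresponding additive trigger problem
(Corollary~\ref{cor:trig}). If the ball may be intersected with a
polyhedron, hardness holds in $\ell_p$ for every fixed integer $p\ge2$.

\item With $\ell_1$ or $\ell_\infty$ perturbations the same question is
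$\Sigma_2^{\mathrm P}$-complete (Proposition~\ref{prop:mixed}).

\item Over polyhedral domains, universal vulnerability and output
indistinguishability are $\Pi_2[\SLP]$-complete in $\ell_2$, and hard for
this class in $\ell_p$ for every fixed integer $p\ge2$
(Theorem~\ref{thm:one}). In $\ell_2$ they thus lie in $\mathrm{PH}$ if and
only if $\SLP$ does.

\item In $\ell_1$ and $\ell_\infty$ both problems are
$\Pi_2^{\mathrm P}$-complete (Theorem~\ref{thm:pi2}), and real-valued patch
triggers are $\Sigma_2^{\mathrm P}$-complete (Remark~\ref{rem:patch}). All
three hardness questions were left open in \cite{W}.
\end{enumerate}

None of this contradicts the membership lemma of \cite{W}, which assumes
linear specifications. It shows that the assumption cannot be relaxed to
Euclidean balls unless $\ER\subseteq\mathrm{PH}$.

\subsection{Related work}

Marro and Lombardi \cite{ML} prove $\Sigma_2^{\mathrm P}$-completeness for
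the search for \emph{weights} that make a given input robust. Robust inputs
near a given point are computed in practice as robust counterfactual
explanations \cite{Maragno}. For general semi-algebraic sets the Hausdorff
distance is complete for a second-level real class \cite{JKM}. Our sets are
semilinear, and only the norm is curved. Covering a sphere by caps is known
to be hard at the first level of $\mathrm{PH}$ \cite{PPL}.

Three lines of work supply ideas. First, Miltzow and Schmiermann \cite{MS}
show that a convex and a concave constraint, together with addition, give
$\ER$-hardness, and they ask about concave constraints alone. Our two balls
follow that pattern. Second, replacing a real vector by a short rational
one in the same cell of an exponentially large arrangement goes back to
Frank and Tardos \cite{FT}; see also Fournier and Koiran \cite{FK}. Real
machines with binary oracles are studied in \cite{HMMP}.

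Third, Tarasov and Vyalyi \cite{TV} simulate arithmetic circuits by curved
inequalities. Our gadget uses the averaging argument behind Hilbert's
identities \cite{Reznick}. The optimality conditions in
Section~\ref{sec:onemem} are those of reverse convex programming \cite{HJ},
and the iteration there is a regularised Newton method in the spirit of
stabilised SQP \cite{Wright}. The circuit arguments of
Section~\ref{sec:one} concern polynomially many explicit constraints and
are proved here as tools. What we claim is the classification of the network
problems, in which the constraints are implicit and exponentially many.

\section{Preliminaries}

Networks are as in \cite{W}. They are layered, have rational weights, and
apply $[t]_+=\max(t,0)$ at every non-input node, the outputs included. The
class of an input is the index of the largest output, with ties going to
the smallest index. An input $x$ is \emph{$\eps$-robust in $\ell_p$} if all
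$y$ with $\|y-x\|_p\le\eps$ have the class of $x$.

Throughout, $p$ is a fixed positive integer or $\infty$, and
$|\cdot|=\|\cdot\|_2$. An LP specification is a rational system $Ax\le b$.
\emph{Short} means rational of polynomial bit size. We use the standard
size bounds for rational polyhedra, and polynomial-time solvability of
systems of weak and strict linear inequalities \cite{Schrijver}.

$\SLP$ asks whether a circuit over $+,-,\times$ with the constant $1$
computes a positive integer \cite{ABKM}. By tracking numerators and
denominators, a $\SLP$ oracle also decides signs in circuits with division.

\begin{definition}\label{def:class}
A language $L$ is in $\Sigma_2[\mathcal K]$ if there are
$L_1\in\text{co-NP}$ and $L_2\in\mathcal K$ such that $w\in L$ exactly when
$(w,u)\in L_1\cap L_2$ for some string $u$ of polynomial length. The
complements form $\Pi_2[\mathcal K]$. We write $\Sigma_2[\SLP]$ for
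$\Sigma_2[\mathrm P^{\SLP}]$.
\end{definition}

Guessing all SAT queries, their answers, and witnesses for the positive
answers gives
\[
 \Sigma_2[\mathrm P]=\Sigma_2^{\mathrm P},\qquad
 \Sigma_2[\SLP]=\mathrm{NP}^{\mathrm{SAT},\SLP},\qquad
 \Sigma_2[\ER]=\ER^{\mathrm{NP}},
\]
where oracle queries are binary strings. If
$\mathcal K\subseteq\Sigma_k^{\mathrm P}$ with $k\ge2$, then
$\Sigma_2[\mathcal K]\subseteq\Sigma_k^{\mathrm P}$. Hence $\Sigma_2[\ER]$
lies in $\mathrm{PH}$ if and only if $\ER$ does, and likewise for $\SLP$. To
our knowledge neither inclusion is known. Both $\SLP$ and $\ER$ lie in the
counting hierarchy \cite{ABKM,Meiburg}.

\begin{theorem}[Basu and Roy \cite{BR}]\label{thm:ball}
There is a constant $C$ with the following property. Consider integer
polynomials in $k$ variables, of degree at most $4$ and coefficient bit size
at most $\tau$, and put $R=2^{\tau2^{Ck}}$.
\begin{enumerate}[label=(\roman*),nosep]
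\item Every non-empty set defined by a Boolean combination of sign
conditions on them has a point of norm at most $R$.
\item Every bounded set defined by a conjunction of weak inequalities on
them has only points of norm at most $R$.
\end{enumerate}
\end{theorem}

The number of polynomials enters the exponent in \cite{BR} through its
logarithm. This is $O(\tau k^4)$ here and has been absorbed.

\begin{theorem}[Mn\"ev \cite{Mnev}, Shor \cite{Shor}]\label{thm:order}
Given a set of ordered triples from $\{1,\dots,l\}$, it is $\ER$-complete to
decide whether there are $\xi_1,\dots,\xi_l\in\R^2$ with
$\det(\xi_b-\xi_a,\xi_c-\xi_a)>0$ for each triple $(a,b,c)$ in the set.
\end{theorem}

This problem contains the realisability of simple order types.

\begin{lemma}[Normal form]\label{lem:normal}
The following problem is $\Sigma_2[\mathcal K]$-hard. Given a $3$-CNF
formula $\varphi(u,v)$ and a test, decide whether some $u\in\{0,1\}^k$
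passes the test and makes $\varphi(u,\cdot)$ unsatisfiable. The test is:
\begin{enumerate}[label=(\alph*),nosep]
\item empty, if $\mathcal K=\mathrm P$;
\item realisability of the triples selected by designated bits $u_{abc}$, if
$\mathcal K=\ER$;
\item positivity of designated gates in a circuit over $+,-,\times$ with
inputs $1,u_1,\dots,u_k$, if $\mathcal K=\mathrm P^{\SLP}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (b), append to $u$ the instance of Theorem~\ref{thm:order} to which the
$L_2$ question reduces. For (c), append the oracle queries and answers of an
accepting run. In both cases the correctness of the appended bits, apart
from the truth of the oracle answers, is a polynomial-time condition that we
add to $L_1$.

In (c), encode a query by one bit for each gate, operation and pair of
earlier gates. The value of a gate is the sum, over these choices, of the
bit times the result. So a fixed circuit computes the value $V$ of each
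query from $u$. For the answer bit $a$ we test $aV+(1-a)(1-V)>0$.

In all three cases the Cook--Levin theorem turns $L_1$ into $\varphi$.
\end{proof}

\subsection{A penalty for satisfiability}

Let $\rho$ round each coordinate to $1$ if it exceeds $\frac12$, and to $0$
otherwise. Put
\[
 d(t):=|t|+|t-1|-|t-\tfrac12|-\tfrac12=|t-\rho(t)|.
\]
We assume that the literals of a clause have distinct variables, and read
them as the affine functions $z_i$ and $1-z_i$. For a CNF formula $\psi$
define
\[
 \pi_\psi(z):=\sum_i d(z_i)+\sum_{\text{clauses }C}
 \Bigl[1-\sum_{\lambda\in C}\lambda(z)\Bigr]_+ .
\]
This is an affine combination of the nodes of one hidden layer.

\begin{lemma}\label{lem:pen}
The function $\pi_\psi$ is non-negative and vanishes exactly at the
satisfying Boolean assignments. If $\pi_\psi(z)<1$, then $\rho(z)$ satisfies
$\psi$.
\end{lemma}

\begin{proof}
The first statement is immediate. A literal of $z_i$ that is false under
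$\rho(z)$ has value at most $d(z_i)$. So a clause that is false under
$\rho(z)$ contributes at least $1-\sum_id(z_i)$, and then
$\pi_\psi(z)\ge1$.
\end{proof}

\section{A common source of hardness}\label{sec:escape}

The first two problems are those of \cite{W}, where $p\in\{1,\infty\}$.

\begin{problem}[$\UV_p$, $\OI_p$]
$\UV_p$: given $N$, an LP specification $A$ and a rational $\eps>0$, decide
whether no $x\in A$ is $\eps$-robust in $\ell_p$.

$\OI_p$: given $N$, non-empty LP specifications $A_1,A_2$ and a rational
$\delta\ge0$, decide whether the $\ell_p$ Hausdorff distance between
$N(A_1)$ and $N(A_2)$ is at most $\delta$.
\end{problem}

Our reductions pass through a problem that does not mention networks.

\begin{problem}[$\ESC_p$]
We are given a non-empty polytope $X\subseteq[-B,B]^n$ as an LP
specification, with $B$ a positive integer, and a satisfiable $3$-CNF
formula $\psi$. Call $S\subseteq\{1,\dots,n\}$ \emph{admissible} if its
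indicator vector, placed on the first $n$ variables, extends to a satisfying
assignment. A point $x$ \emph{escapes} if $\|x_S\|_p>1$ for every admissible
$S$. Decide whether some $x\in X$ escapes.
\end{problem}

\begin{lemma}\label{lem:net}
$\ESC_p$ reduces in polynomial time to the complements of $\UV_p$ and
$\OI_p$, for networks with one hidden layer.
\end{lemma}

\begin{proof}
Write $z$ for the $t$ variables of $\psi$, and $s$ for the first $n$ of
them. We may increase $t$ by adding unused variables.

\emph{Universal vulnerability.} Let $\beta>0$ and $\gamma\ge1$ be rationals,
chosen below. The inputs are $(y,\zeta,h)\in\R^n\times\R^t\times\R$. With
$z_i=(1+\zeta_i/\beta)/2$, put
\[
 \Pi(y,\zeta):=\pi_\psi(z)+\sum_{k=1}^n
 \bigl([y_k-B(1-s_k)]_++[-y_k-B(1-s_k)]_+\bigr).
\]
The zero set $O$ of $\Pi$ consists of the points where $z$ is a satisfying
assignment, $y\in[-B,B]^n$, and $y_k=0$ whenever $s_k=1$. The outputs are
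$[1+h-K\Pi]_+$ and the constant $1$. So class~$1$ is the epigraph
$\widehat O=\{h\ge K\Pi\}$. Take $A=X\times\{0\}\times\{-\gamma\}$, which
lies in class~$2$.

Let $p<\infty$ and $x\in X$. The distance $d_0$ from $(x,0)$ to $O$ is at
most $D:=nB+t\beta$, and
\begin{equation}\label{eq:d0}
 d_0^p=\min_{S\text{ admissible}}\|x_S\|_p^p+t\beta^p .
\end{equation}
A point with $\Pi=\tau<1$ is within $\ell_1$ distance $C\tau$ of $O$, where
$C=2\beta+B+1$: round $z$, apply Lemma~\ref{lem:pen}, and clip $y$. Choose
$K=D+CD^{p-1}$. We claim that
\begin{equation}\label{eq:dist}
 \dist_p\bigl((x,0,-\gamma),\widehat O\bigr)^p=d_0^p+\gamma^p .
\end{equation}
This value is attained on $O\times\{0\}$. Points of $\widehat O$ with
$\Pi\ge1$ have $h\ge D$ and are no closer. For a point with $\Pi=\tau<1$,
the $p$-th power of the distance is at least
\[
 [d_0-C\tau]_+^p+(\gamma+K\tau)^p\ \ge\
 d_0^p+\gamma^p+p\tau\,(K\gamma^{p-1}-Cd_0^{p-1})\ \ge\ d_0^p+\gamma^p .
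\]
Consequently, if $\eps^p=1+t\beta^p+\gamma^p$, then $(x,0,-\gamma)$ is
$\eps$-robust exactly when $x$ escapes. With $M$ the original number of
variables, take $t=(3^p-2)M^p$, $\beta=1/M$, $\gamma=1$ and $\eps=3$.

For $p=\infty$ take $\beta=\gamma=\eps=K=1$. The unit ball around
$(x,0,-1)$ can meet $\widehat O$ only in $O\times\{0\}$, and it does so
exactly when $x$ does not escape.

\emph{Output indistinguishability.} Let $A_1$ consist of all
$(x,y,z,\theta)\in X\times[0,B]^n\times[0,1]^t\times[0,1]$, and let $A_2$ be
its face $\theta=0$. For $k\le n$, output $k$ is
\[
 \Bigl[\,[x_k-2B(1-\theta)]_++[-x_k-2B(1-\theta)]_+
 +[y_k-2B\theta-2Bs_k]_+-B\pi_\psi(z)\Bigr]_+ .
\]
Let $Y$ be the set of points of $[0,B]^n$ that vanish on some admissible
set.

For $\theta\le\frac12$ the first two terms vanish and the output lies in
$Y$. Indeed, it is $0$ if $\pi_\psi(z)\ge1$, and otherwise it vanishes on
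the admissible set $\{k:s_k>\frac12\}$. Taking $\theta=0$ and a satisfying
$z$ produces every point of $Y$. So $N(A_2)=Y\subseteq N(A_1)$.

For $\theta\ge\frac12$ the third term vanishes, and output $k$ lies between
$0$ and $|x_k|$. It equals $|x_k|$ when $\theta=1$ and $z$ is satisfying.
The distance from $o\in[0,B]^n$ to $Y$ is $\min_S\|o_S\|_p$, which is
monotone in $o$. Hence the Hausdorff distance exceeds $1$ exactly when some
$x\in X$ escapes.
\end{proof}

The next lemma supplies the Boolean part of each lower bound.

\begin{lemma}\label{lem:bool}
Let $\varphi(u,v)$ be a $3$-CNF formula, and let $W$ be a rational box whose
coordinates $w$ include $u\in[0,1]^k$. Let $L_0,\dots,L_m$, $m\ge1$, be
rational affine maps such that
\[
 x(w):=\bigl(2u,\ 2-2u,\ L_0(w),\dots,L_m(w)\bigr)
\]
is injective. In polynomial time one can construct an $\ESC_p$ instance with
$X=x(W)$ and the following property. If $\|u-\rho(u)\|_1<\frac12$, then
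$x(w)$ escapes exactly when $\|L_j(w)\|_p>1$ for $j=1,\dots,m$ and
$\varphi(\rho(u),\cdot)$ is unsatisfiable. The inequalities
$\|L_j(w)\|_p>1$ are necessary for escape for every $w\in W$.
\end{lemma}

\begin{proof}
Injectivity gives an LP specification of $X$ by linear algebra. Declare the
coordinate blocks of $L_1,\dots,L_m$ admissible. For each Boolean $u'$ with
$\varphi(u',\cdot)$ satisfiable, also declare admissible the set $S(u')$ of
those among the first $2k$ coordinates that vanish at $u=u'$. This family is
recognisable in NP, so the Cook--Levin theorem provides $\psi$.

We have $\|x(w)_{S(u')}\|_p=2\|u-u'\|_p$. When
$\|u-\rho(u)\|_1<\frac12$, this is less than $1$ for $u'=\rho(u)$ and
greater than $1$ for every other $u'$.
\end{proof}

\begin{theorem}\label{thm:pi2}
For $p\in\{1,\infty\}$, the problems $\UV_p$ and $\OI_p$ are
$\Pi_2^{\mathrm P}$-complete.
\end{theorem}

\begin{proof}
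\emph{Membership} is \cite[Props.~5.5 and~7.6]{W}.

\emph{Hardness.} Apply Lemma~\ref{lem:bool} with $W=[0,1]^k$, no $L_0$, and
$L_i=(2u_i-1)/(1-\frac1{2k})$. The condition $|L_i|>1$ says that
$d(u_i)<\frac1{4k}$. Now use Lemmas~\ref{lem:normal}(a) and~\ref{lem:net}.
\end{proof}

\begin{remark}\label{rem:patch}
The penalty also settles the real-valued patch triggers of
\cite[Sec.~5.2]{W}, whose membership in $\Sigma_2^{\mathrm P}$ is proved
there. Let $\varphi$ have $m$ clauses. Take the $u$-coordinates as the
patch, leave $v$ unconstrained, and use target class~$2$ with the outputs
\[
 1\qquad\text{and}\qquad
 \Bigl[\tfrac12+\pi_\varphi(u,v)-(m+1)\sum_id(u_i)\Bigr]_+ .
\]
A Boolean $u$ with $\varphi(u,\cdot)$ unsatisfiable is a trigger, by
Lemma~\ref{lem:pen}. If instead $\varphi(\rho(u),v)$ holds for a Boolean
$v$, each clause contributes at most $\sum_id(u_i)$ to $\pi_\varphi(u,v)$,
so $u$ is not a trigger. Hence the problem is
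$\Sigma_2^{\mathrm P}$-complete.
\end{remark}

\section{Two balls}\label{sec:two}

We now look for a robust input near a given point.

\begin{problem}[$\LR_{q,p}$]
Given $N$, an LP specification $A$, a rational point $c$ and rationals
$r,\eps>0$, decide whether some $x\in A$ with $\|x-c\|_q\le r$ is
$\eps$-robust in $\ell_p$.
\end{problem}

\begin{theorem}\label{thm:two}
$\LR_{2,2}$ is $\Sigma_2[\ER]$-complete. It remains hard for networks with
one hidden layer when $A$ is the whole space. For every fixed integer
$p\ge2$, with $A$ a polytope, $\LR_{p,p}$ is $\Sigma_2[\ER]$-hard for one
hidden layer and two classes.
\end{theorem}

The proof occupies the next three subsections.

\subsection{Membership}\label{sec:twomem}

An \emph{obstacle system} asks for $x$ in a rational polyhedron $A$
satisfying a family of conditions
\[
 f_\omega(x)>\eps^2\quad\text{or}\quad f_\omega(x)\ge\eps^2,
 \qquad\text{where}\quad
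 f_\omega(x):=\min_{y\in P_\omega}|G_\omega(x,y)|^2 .
\]
Here $P_\omega$ is a non-empty rational polyhedron and $G_\omega$ is a
rational affine map. The indices $\omega$ are strings of polynomial length.
They are recognisable in polynomial time, and the data of each condition can
be computed from $\omega$ in polynomial time.

Robustness with a guessed class $j$ has this form. Let $\omega$ consist of
an activation pattern and an index $i\ne j$. Let $P_\omega$ be the part of
the pattern's closed cell where $N_i\ge N_j$, and let $G_\omega=x-y$.
\begin{itemize}[nosep]
\item For $i<j$, keep $\omega$ if $P_\omega\ne\emptyset$, and use the strict
condition.
\item For $i>j$, keep $\omega$ if $N_i>N_j$ somewhere on $P_\omega$, and use
the weak condition.
\end{itemize}
In the second case the retained polyhedra make up the closure of the open
set $\{N_i>N_j\}$. A closed ball of radius $\eps>0$ misses an open set
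exactly when its centre has distance at least $\eps$ from the closure. So
the conditions say that the ball around $x$ lies in class $j$.

The complement of $\OI_2$ has this form too. Guess which image contains a
distant point, say $N(A_1)$, and guess the cell of its preimage $x$. Let
$P_\omega$ range over the non-empty intersections of $A_2$ with closed
cells. Use $G_\omega=N(x)-N(y)$, which is affine on the chosen cells, and
the conditions $f_\omega>\delta^2$.

Let $I$ be a set of inequalities of $P_\omega$ that can be tight
simultaneously. Let $y_I(x)$ be the least-norm minimiser of
$|G_\omega(x,y)|^2$ on the affine subspace where they are tight. This is an
affine function of $x$, computable in polynomial time. Put
$q_I(x):=|G_\omega(x,y_I(x))|^2$, a convex quadratic.

\begin{lemma}\label{lem:piece}
The function $f_\omega$ is convex and differentiable. For every $x$ there is
an $I$ with $y_I(x)\in P_\omega$, $q_I(x)=f_\omega(x)$ and
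$\nabla q_I(x)=\nabla f_\omega(x)$.
\end{lemma}

\begin{proof}
Write $G_\omega=Mx+b-M'y$. Then $f_\omega$ is the squared distance from
$Mx+b$ to the closed convex set $M'P_\omega$. So it is convex, with gradient
$2M\T g$, where $g$ is the unique optimal value of $G_\omega$. The same
description applies to $q_I$, with an affine subspace in place of
$P_\omega$.

Take a minimal face $\Phi$ of $\{y\in P_\omega:G_\omega(x,y)=g\}$, and let
$I$ consist of the inequalities of $P_\omega$ that are tight on it. Then
$\Phi$ is the affine space defined by equality in $I$ and by $G_\omega=g$,
and all other inequalities are slack on $\Phi$. Its points are therefore
local, hence global, minimisers on the subspace defined by $I$. So $\Phi$ is
the set of all such minimisers, and it contains $y_I(x)$.
\end{proof}

Thus $x$ violates condition $\omega$ exactly when, for some $I$,
\begin{equation}\label{eq:viol}
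 y_I(x)\in P_\omega\quad\text{and}\quad q_I(x)\le\eps^2,
\end{equation}
with $<$ in place of $\le$ if the condition is weak.

Let $\nu(x)\in\R^D$ list the monomials in $x$ of degree at most two,
including $1$. Every inequality in \eqref{eq:viol}, every inequality of $A$,
and the inequality $|x-c|^2\le r^2$ is a homogeneous linear inequality in
$\nu(x)$ with short integer coefficients. Call $w\in\R^D$ \emph{bad} if it
satisfies the linearisation of some instance of \eqref{eq:viol}, or violates
the linearised domain constraints. Then $x$ is a solution exactly when
$\nu(x)$ is not bad.

\begin{lemma}\label{lem:cone}
Let $0\ne w\in\R^D$ and $b\ge1$. There are linearly independent integer
vectors $z_i$, of bit size $\poly(D,b)$, such that
$Z=\{\sum_it_iz_i:\text{all }t_i>0\}$ contains $w$, and every integer linear
form with coefficients in $[-2^b,2^b]$ has constant sign on $Z$.
\end{lemma}

\begin{proof}
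Consider the cone defined by $h\ge0$ for all such forms $h$ with
$h(w)\ge0$. It lies in an orthant, so it is pointed. By Cramer's rule its
extreme rays have integer generators of the stated size. By Carath\'eodory's
theorem, $w$ is a positive combination of linearly independent generators
$z_i$.

If $h(w)=0$, then $h$ vanishes on the whole cone. If $h(w)>0$, then
$h(z_i)\ge0$ for all $i$, and the inequality is strict for some $i$. Negating
$h$ gives the remaining case.
\end{proof}

It follows that a solution exists if and only if there are short,
independent generators $z_i$ such that
\begin{enumerate}[label=(Z\arabic*),nosep]
\item\label{z1} no point of $Z$ is bad, and
\item\label{z2} $\nu(x)\in Z$ for some $x\in\R^n$.
\end{enumerate}
Condition \ref{z1} is in co-NP: guess the reason for badness and solve a
linear system. Condition \ref{z2} is a system of polynomially many quadratic
equations and strict inequalities in $x$, so it is in $\ER$. This proves
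$\LR_{2,2}\in\Sigma_2[\ER]$.

\subsection{Hardness}\label{sec:twohard}

Fix an integer $p\ge2$. A \emph{$p$-sum} is a function $\|L(w)\|_p^p$ with
$L$ a rational affine map. The $p$-sums are closed under addition. They are
also closed, in polynomial time, under multiplication by a positive rational
$a/b$. To see this, write it as $ab^{p-1}/b^p$ and expand the numerator in
base $2^p$.

On a given box, every rational quadratic $f$ is a difference $f^+-f^-$ of
$p$-sums, computable in polynomial time. Indeed, if $\ell$ is affine and
$|\ell|\le1$ on the box, the functions $(1+i\ell/p)^p$ for $0\le i\le p$
span the polynomials in $\ell$ of degree at most $p$, by Vandermonde's
determinant. Products of two variables reduce to squares.

Take an instance of Lemma~\ref{lem:normal}(b). Use variables
$u\in[0,1]^k$, $\xi_a\in[-1,1]^2$ and $e_{abc}\in[-5,5]$, together denoted
$w_1,w_2,\dots$. Let $f_1,\dots,f_m$ be the quadratics
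\[
 (2u_i-1)^2-\bigl(1-\tfrac1{2k}\bigr)^2,\qquad
 \det(\xi_b-\xi_a,\xi_c-\xi_a)-e_{abc},\qquad
 (2u_{abc}-1)\,e_{abc}.
\]
If all are positive, then $\|u-\rho(u)\|_1<\frac14$ and $\rho(u)$ passes the
test. Conversely, a Boolean $u$ that passes extends to a point where all are
positive. Scale the $\xi_a$ into the square, where the determinants are at
most $4$ in absolute value. Take $e_{abc}$ to be half the determinant if
$u_{abc}=1$, and $-5$ otherwise.

Introduce one more variable $w_0$, and put
\[
 \Lambda:=\sum_i\bigl((2u_i)^p+(2-2u_i)^p\bigr),\qquad
 E:=w_0^p+\sum_{i\ge1}(5+w_i)^p+\Lambda+\sum_j(f_j^++f_j^-).
\]
Then $E$, $E-\Lambda$ and all $E\pm f_j$ are $p$-sums. Choose a short
integer $R\ge1$ with $E\le R/2$ whenever $w_0=0$, and let $w_0$ range over
$[0,R]$. Choose a short integer $r$ with $r^p>R+2m$. Define $L_0,\dots,L_m$
by
\begin{align*}
 \|L_j\|_p^p&=\frac{E+f_j}{R}\qquad(1\le j\le m),\\
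 \|L_0\|_p^p&=\frac{r^p-R-2m}{R}\,E+(E-\Lambda)+\sum_j\frac{E-f_j}{R}.
\end{align*}
The coordinates of $L_0$ include non-zero multiples of $w_0$ and of each
$5+w_i$. So Lemma~\ref{lem:bool} applies, and
\[
 \|x(w)\|_p^p=r^pE/R .
\]

Suppose that $x(w)$ escapes and $\|x(w)\|_p\le r$. Then $f_j>R-E\ge0$ for
all $j$. So $\rho(u)$ passes the test, and $\varphi(\rho(u),\cdot)$ is
unsatisfiable. Conversely, extend such a Boolean $u$ so that all $f_j$ are
positive, and choose $w_0$ with $E=R$. Then $x(w)$ escapes and has norm $r$.

Finally, apply the first construction of Lemma~\ref{lem:net}, with centre
$c=(0,0,-\gamma)$ and radius $r$. On $A$ the ball constraint reads
$\|x\|_p\le r$. This proves the last sentence of Theorem~\ref{thm:two}.

\subsection{Removing the linear constraints}

Let $p=2$. Taking $w_0=0$ above gives a point $x^\circ\in X$ with
$|x^\circ|\le\frac34r$. Write $\eta=(y,\zeta)$, and describe
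$P=X\times\{0\}$ by inequalities $a_i\cdot\eta\le b_i$, among them
$\pm\zeta_1\le0$.

In Lemma~\ref{lem:net} now choose $t=M^2$, $\beta=g/M$, $\gamma=g^2/2$ and
$\eps=\gamma+1$. Here $g$ is a short even integer with
$\gamma>r+2\max_i|b_i|$. The identity $\eps^2=1+t\beta^2+\gamma^2$ still
holds.

Put $\sigma=h+\gamma$ and $\ell_i=a_i\cdot\eta-b_i-\sigma/K_1$, for a large
short $K_1$ fixed below. Let $n_i$ be the gradient of $\ell_i$, and put
\[
 c_i=\tfrac12(|n_i|^2-1),\qquad m_i=\tfrac12(|n_i|^2+1).
\]
Then $(n_i,\pm c_i)$ has the rational length $m_i$. Add an input $\chi$.
Before the constant output, insert the outputs
\[
 [1+\ell_i\pm c_i\chi-\eps m_i]_+ .
\]
The last class is now the complement of the union of $\widehat O\times\R$
and the half-spaces $\ell_i\pm c_i\chi\ge\eps m_i$.

As the domain, take the ball of radius $r$ around $(\eta,h,\chi)=(0,-\gamma,0)$.
It lies in the last class, by the choice of $\gamma$. A point of it is
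$\eps$-robust exactly when
\begin{equation}\label{eq:pure}
 \dist_2\bigl((\eta,h),\widehat O\bigr)>\eps
 \qquad\text{and}\qquad \ell_i+|c_i\chi|<0\ \text{ for all }i .
\end{equation}

Suppose that some $x\in X$ with $|x|\le r$ escapes. Escape is an open
condition, so by moving towards $x^\circ$ we may assume $|x|<r$. Then
$\eta=(x,0)$, $\chi=0$ and a small $\sigma>0$ satisfy \eqref{eq:pure}, by
\eqref{eq:dist}.

Conversely, let a point of the ball satisfy \eqref{eq:pure}. The
inequalities $\pm\zeta_1\le0$ force $\sigma>0$, and $\sigma\le r<\gamma$.
Since $O\times\{0\}\subseteq\widehat O$,
\[
 \dist_2(\eta,O)^2>\eps^2-(\gamma-\sigma)^2\ge1+t\beta^2+\sigma .
\]
The point $\eta$ violates each inequality of $P$ by less than $\sigma/K_1$.
By Hoffman's bound, some $\eta'\in P$ is within $\delta=K_2\sigma/K_1$ of
$\eta$, where $K_2$ is a short constant depending only on the $a_i$. Move
$\eta'$ a fraction $\delta/(\delta+r/4)$ of the way to $(x^\circ,0)$. This
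gives $(x,0)\in P$ with $|x|\le r$, within $9\delta$ of $\eta$.

On the ball of radius $r$, the function $\dist_2(\cdot,O)^2$ is
$2(r+D)$-Lipschitz, with $D$ as in Lemma~\ref{lem:net}. So
$K_1=18K_2(r+D)$ ensures $\dist_2((x,0),O)^2>1+t\beta^2$. By \eqref{eq:d0},
$x$ escapes. This completes the proof of Theorem~\ref{thm:two}. \qed

\subsection{Triggers and polyhedral perturbations}

\begin{corollary}\label{cor:trig}
Given $N$, a rational point $c$, rationals $r,\eps>0$ and a class $j$, it is
$\Sigma_2[\ER]$-complete to decide whether there is a $\tau$ with
$|\tau|\le r$ such that $x+\tau$ has class $j$ for all $x$ with
$|x-c|\le\eps$.
\end{corollary}

\begin{proof}
The condition says that $c+\tau$ is $\eps$-robust with class $j$. The
membership proof treats a fixed class. In the hard instances the whole
domain lies in the last class.
\end{proof}

\begin{proposition}\label{prop:mixed}
$\LR_{2,1}$ and $\LR_{2,\infty}$ are $\Sigma_2^{\mathrm P}$-complete.
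\end{proposition}

\begin{proof}
\emph{Hardness} follows from Theorem~\ref{thm:pi2}, by enclosing the bounded
set $A$ of its instances in a ball.

\emph{Membership.} Fix a class $j$. The inputs that are not robust with
class $j$ form a union of projections of polynomial-size systems of weak and
strict linear inequalities. For $\ell_1$, auxiliary variables represent the
absolute values. Each projection is described by short linear inequalities.

Given a solution $x$, apply Lemma~\ref{lem:cone} to $(1,x)$. This yields a
polyhedron $Q$ with a short description, whose relative interior contains
$x$ and consists of robust points of $A$. The point $y\in Q$ nearest to $c$
is short. If $|y-c|=r$, then $y=x$. Otherwise
$r^2-|y-c|^2\ge2^{-\poly}$, and a small step from $y$ towards a short point
of the relative interior stays in the ball. In both cases there is a short
solution, and its robustness is a co-NP condition.
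\end{proof}

\paragraph{Practical reading.} An exact search for Euclidean robust
counterfactuals cannot be compiled in polynomial time into linear arithmetic
with a fixed number of alternations, unless $\ER\subseteq\mathrm{PH}$. The
obstruction concerns exact answers. If a tool may lose a given additive
tolerance in both radii, rounding the candidate gives a short witness.

\section{One ball}\label{sec:one}

We return to the problems of \cite{W} and change only the norm.

\begin{theorem}\label{thm:one}
$\UV_2$ and $\OI_2$ are $\Pi_2[\SLP]$-complete. For every fixed integer
$p\ge2$, $\UV_p$ and $\OI_p$ are $\Pi_2[\SLP]$-hard for networks with one
hidden layer.
\end{theorem}

\subsection{Hardness}

Without an outer ball we can bound $p$-sums only from below. We compensate
by storing numbers on spheres, where suitable $p$-sums are constant.

Let $\mathcal C$ consist of the functions $g-c$, with $g$ a $p$-sum and $c$
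rational. It is closed under addition and positive rational multiples.
Adding a constant to both $g$ and $c$ makes $c>0$. So every inequality
$g-c>0$ can be written as $\|L(w)\|_p>1$. In the next lemma all coordinates
range over $[-1,1]$.

\begin{lemma}\label{lem:sphere}
Let $\Omega$ be a product of unit spheres with coordinates $a$, and let $S$
be a unit sphere with coordinates $z$. Let $F(a,z)$ be a rational polynomial
of degree at most two that is affine in $z$. There is a polynomial $h$ that
vanishes on $\Omega\times S$, is $\frac14$-Lipschitz in $z$ for the maximum
norm, and satisfies $F+h\in\mathcal C$.
\end{lemma}

\begin{proof}
\emph{Averaging.} We first show that every rational polynomial $f$ of degree
at most $p$ agrees, on any product $\Omega\subset\R^d$ of unit spheres, with
a polynomial $f^\sharp\in\mathcal C$.

Consider the space of functions on $\Omega$ given by polynomials of degree
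at most $p$. In it take the convex cone generated by $\pm1$ and by
$(1+y\cdot a)^p$, for rational $y$ with $|y|\le1/d$. If this cone is not the
whole space, some non-zero linear functional $\Theta$ is non-negative on it.
Then $\Theta(1)=0$, and by continuity $U(y):=\Theta((1+y\cdot a)^p)\ge0$ for
all $|y|\le1/d$.

The product of the orthogonal groups acts transitively on $\Omega$. So the
average of $(1+y\cdot a)^p$ over an orbit of $y$ is constant on $\Omega$,
and $U$ has average zero on each orbit. Hence $U=0$. The coefficients of $U$
are positive multiples of the values of $\Theta$ on the monomials, so
$\Theta=0$, a contradiction.

Thus $f$ lies in the cone. The coefficients can be taken rational, because
rational points are dense in $\Omega$ and so the linear conditions on them
are rational.

\emph{The Lipschitz bound.} Write $F=F_0(a)+\sum_j\ell_j(a)z_j$. For each
$j$ choose $p$ distinct rationals $t$ with $|t\ell_j|\le\frac12$, and
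rationals $c_{jt}$ with $\ell_j=\sum_tc_{jt}(1+t\ell_j)^{p-1}$. For a small
rational $\delta>0$,
\[
 G:=\frac1{p\delta}\sum_{j,t}(1+t\ell_j+\delta c_{jt}z_j)^p
 =G_0(a)+\sum_j\ell_jz_j+\delta R_\delta(a,z)
\]
lies in $\mathcal C$. The coefficients of $R_\delta$ stay bounded as
$\delta\to0$.

Let $G_1(a)=(F_0-G_0)^\sharp$, taken on $\Omega$. On $\Omega\times S$, fix
$(\pm\mu)^\sharp$ for every monomial $\mu$ of degree at most $p$. A
non-negative combination of these gives $G_2\in\mathcal C$, with bounded
coefficients, equal to $-R_\delta$ on $\Omega\times S$. Put
$h=G+G_1+\delta G_2-F$. It vanishes on $\Omega\times S$, and it is a function
of $a$ plus $\delta(R_\delta+G_2)$. A small $\delta$ gives the Lipschitz
bound.
\end{proof}

\emph{The circuit.} Take an instance of Lemma~\ref{lem:normal}(c). We may
assume that its operations are $tt'$ and $(t\pm t')/2$, so that all values
lie in $[-1,1]$. To achieve this, represent each value as $n/d$ with $d>0$.
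Multiply componentwise, and represent a sum or difference by the pair
$((nd'\pm n'd)/2,\ (dd'+0)/2)$, where $0=(1-1)/2$. The sign is that of $n$.

Store $t\in[-1,1]$ as the point
\[
 \kappa(t)=(c,s)=\Bigl(\frac{1-t^2}{1+t^2},\ \frac{2t}{1+t^2}\Bigr)
\]
of the unit circle. Then $c\ge0$, $t=s/(1+c)$, and $s$ has the sign of $t$.
A Boolean input $u_i$ is stored as $(1-u_i,u_i)$, and the constant $1$ as
$(0,1)$.

A gate with stored arguments $(c,s)$ and $(c',s')$ gets two blocks of
variables in $[-1,1]$.
\begin{enumerate}[nosep]
\item A block $b\in\R^4$ with the equations $b-(cc',cs',sc',ss')=0$. Its
intended value is a unit vector.
\item A block $z\in\R^2$ with the equations
\[
 Vz_2-U(1+z_1)=0,\qquad V(1-z_1)-Uz_2=0 .
\]
Here $V=(1+c)(1+c')$, and $U$ is $ss'$ or $(s(1+c')\pm s'(1+c))/2$,
according to the operation. Both are written as affine functions of the
arguments and $b$.
\end{enumerate}
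At the intended arguments $V\ge1$ and the gate has value $U/V$. The second
system then has the solution $\kappa(U/V)$, and its linear part multiplies
Euclidean lengths by $\sqrt{U^2+V^2}\ge1$.

So every block $z$ has equations $F_i(a,z)=0$ of the kind in
Lemma~\ref{lem:sphere}. At the intended values $a^*,z^*$, which lie on
spheres, they satisfy
\begin{equation}\label{eq:cond}
 \max_i|F_i(a^*,z)|\ge\tfrac12\|z-z^*\|_\infty .
\end{equation}
Only finitely many polynomials $\pm F_i$ occur, so their corrections
$h_{i,\pm}$ are constants of the reduction. Let the integer $\Lambda\ge1$
bound the Lipschitz constants of all $\pm F_i+h_{i,\pm}$ in $a$, for the
maximum norm. Put $K=(4+4\Lambda)^J$, where $J$ is the number of blocks.

\emph{The constraints.} Add a variable $\sigma\in[0,\frac1{2k}]$ and require
\[
 |2u_i-1|^p-1+\sigma^p>0,\qquad
 \pm F_i+h_{i,\pm}+\sigma^p>0,\qquad
 s-2K\sigma>0,
\]
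for all inputs, all block equations with both signs, and all tested gates,
respectively. The first two left-hand sides lie in $\mathcal C$. The third
inequality is equivalent to $|1+(s-2K\sigma)/(2K+1)|>1$. So
Lemma~\ref{lem:bool} applies, with $L_0$ listing all the variables.

If a Boolean $u$ passes the test, the intended values and a small
$\sigma>0$ satisfy all the constraints.

Conversely, take any solution. The first constraints give $\sigma>0$ and
$d(u_i)<\sigma/2$, so $\|u-\rho(u)\|_1<\frac14$. Compare the solution with
the intended values for $\rho(u)$. Suppose that the arguments of a block
have error at most $e\sigma$, with $e\ge1$. Since
$h_{i,\pm}(a^*,z^*)=0$, the two constraints for $F_i$ give
\[
 |F_i(a^*,z)|\le\tfrac14\|z-z^*\|_\infty+\Lambda e\sigma+\sigma .
\]
With \eqref{eq:cond} this yields $\|z-z^*\|_\infty\le(4+4\Lambda)e\sigma$.
By induction all errors are at most $K\sigma$. Each tested gate therefore
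has intended coordinate $s^*>K\sigma>0$, and $\rho(u)$ passes the test.

Lemmas~\ref{lem:bool} and~\ref{lem:net} now give the hardness statements of
Theorem~\ref{thm:one}. The construction also shows, unconditionally, that
short witnesses can fail to exist.

\begin{corollary}\label{cor:long}
Fix an integer $p\ge2$. For every $n$ there is an instance of $\UV_p$ of
size $\poly(n)$ in which $A$ contains robust inputs, and each of them has a
coordinate in $(0,2^{1-2^n})$.
\end{corollary}

\begin{proof}
Let $\varphi$ be unsatisfiable, and test the gate obtained from $\frac12$ by
$n$ squarings. Every solution has $0<\sigma<s^*\le2^{1-2^n}$, and $\sigma$
is an input coordinate.
\end{proof}

\subsection{Membership}\label{sec:onemem}

We show that, for an obstacle system without an outer ball,
condition~\ref{z2} can be certified with a $\SLP$ oracle. Circuits may now
use division. The following lemma asserts only that a small circuit exists.
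The verifier will guess it.

\begin{lemma}\label{lem:newton}
Let $q_1,\dots,q_m$ be convex quadratics on $\R^n$ whose coefficients are
computed by a circuit of size $s\ge n+m$. Suppose that the system
\begin{equation}\label{eq:kkt}
 q_i(x)=0,\qquad\lambda_i>0\quad(1\le i\le m),\qquad
 x+\sum_i\lambda_i\nabla q_i(x)=0
\end{equation}
has a solution. Then all its solutions have the same $x=x^*$. For every
$T\ge1$, some circuit of size $\poly(s,T)$ computes a point within
$2^{-2^T}$ of $x^*$.
\end{lemma}

\begin{proof}
A solution $x$ is the unique minimiser of
$\frac12|y|^2+\sum_i\lambda_iq_i(y)$. Hence it is the unique least-norm
point of $\{q_1=\dots=q_m=0\}$, which proves the first claim. If $m=0$ then
$x^*=0$, so assume $m\ge1$.

\emph{Scaling.} Add variables for the gates and for the $1/\lambda_i$. By
Theorem~\ref{thm:ball}(i) there is a solution $(x^*,\lambda^*)$ in which all
these numbers are at most $2^{2^{\poly(s)}}$ in absolute value. Let
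$\eta_0=2^{-\poly(s,T)}$, to be fixed below. Multiply each $q_i$ by an
approximation of $\lambda_i^*$ of the form $a2^e$, with short integers $a$
and $e$. Such numbers have small circuits. We may therefore assume that
$|\lambda^*-\mathbf1|\le\eta_0$.

Write $q_i=\frac12x\T A_ix+b_i\T x+c_i$, and put
\[
 H(\lambda)=I+\sum_i\lambda_iA_i,\qquad
 x(\lambda)=-H(\lambda)^{-1}\sum_i\lambda_ib_i .
\]
Let $J_*$ be the Jacobian of $q=(q_i)$ at $x^*$. With
$\mu=\lambda-\lambda^*$ and $v=J_*\T\mu$, equation \eqref{eq:kkt} gives
\[
 x(\lambda)-x^*=-H(\lambda)^{-1}v .
\]
Define $\|v\|:=|H(\mathbf1)^{-1/2}v|$. We shall keep
$\|\lambda-\mathbf1\|_\infty\le\frac12$. Then
$\frac12H(\mathbf1)\preceq H(\lambda)\preceq\frac32H(\mathbf1)$, and
$|x(\lambda)-x^*|\le\sqrt2\,\|v\|$.

\emph{One step.} Let $x=x(\lambda)$ and $H=H(\lambda)$, and let $J$ be the
Jacobian at $x$. For $r\ge2\|v\|$ with $r>0$, put
\[
 \lambda'=\lambda+\Delta,\qquad\Delta=(JH^{-1}J\T+r^2I)^{-1}q(x).
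\]
We claim that, for every decomposition $v=J_*\T\alpha+w$,
\begin{equation}\label{eq:step}
 |\mu'|\le3|\mu|+\frac{2\|v\|^2}{r^2},\qquad
 \|v'\|\le9\Bigl(\frac{\|v\|^2}{r}+r|\alpha|+\|w\|\Bigr).
\end{equation}
Put $e=-H^{-1/2}v$, so that $|e|\le\sqrt2\|v\|\le r$. Put
$\hat J=JH^{-1/2}$ and $\hat A_i=H^{-1/2}A_iH^{-1/2}$. The $\hat A_i$ are
positive semidefinite, and their sum is at most $2I$. The matrix
$E=\hat J-J_*H^{-1/2}$ has rows $(\hat A_ie)\T$, so its operator norm is at
most $2|e|$. Expanding $q(x^*)=0$ around $x$ gives $q(x)=\hat Je-\xi$, where
$\xi_i=\frac12e\T\hat A_ie$ and $|\xi|\le|e|^2$.

Let $Q=(\hat J\hat J\T+r^2I)^{-1}$ and $S=I-\hat J\T Q\hat J$. By the
singular value decomposition, the operator norms of
\[
 Q,\qquad Q\hat J,\qquad Q\hat J\hat J\T,\qquad S,\qquad S\hat J\T
\]
are at most $r^{-2}$, $(2r)^{-1}$, $1$, $1$ and $r/2$, respectively. Now
$\Delta=Q(\hat Je-\xi)$ and $e=-\hat J\T\mu+E\T\mu$. Hence
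\[
 |\Delta|\le2|\mu|+|e|^2/r^2\qquad\text{and}\qquad|\Delta|\le3|e|/(2r).
\]
The first bound gives the first half of \eqref{eq:step}. For the second
half, write
\[
 H^{-1/2}v'=-Se-\hat J\T Q\xi-E\T\Delta,\qquad
 -e=\hat J\T\alpha-E\T\alpha+H^{-1/2}w .
\]
Thus $|H^{-1/2}v'|\le\frac52r|\alpha|+\sqrt2\|w\|+\frac72|e|^2/r$.
Multiplying by $\sqrt{3/2}$ proves the claim.

\emph{The iteration.} Let $s_1\ge\dots\ge s_m\ge s_{m+1}=0$ be the singular
values of $H(\mathbf1)^{-1/2}J_*\T$, padded with zeros. We have
$s_1\le2^{2^{\poly(s)}}$, independently of $\eta_0$. Start at
$\lambda=\mathbf1$, and stop as soon as $\|v\|\le2^{-2^T-1}$. At step $t$ we
maintain $|\mu|\le\eta_t:=18^t\eta_0\le2^{-24}$.

Let $k$ be the largest index with $\|v\|\le\eta_ts_k$. It exists because
$\|v\|\le s_1|\mu|$. Put $\theta=\|v\|/s_k\le\eta_t$, and choose a power of
two $r\in[\sqrt\theta s_k,2\sqrt\theta s_k]$. Then $r\ge2\|v\|$. Let
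$\alpha$ be the projection of $\mu$ on the first $k$ right singular vectors.
Then $|\alpha|\le\theta$ and $\|w\|\le\eta_ts_{k+1}$. So \eqref{eq:step}
gives $|\mu'|\le5\eta_t$ and
\[
 \|v'\|\le27\theta^{3/2}s_k+9\eta_ts_{k+1}
 \le\max\bigl(\theta^{5/4}s_k,\ \eta_{t+1}s_{k+1}\bigr).
\]
Thus $k$ never decreases. While it stays the same, each step replaces
$\theta$ by at most $\theta^{5/4}$.

Since $\|v\|\le\theta s_1$, each value of $k$ is used at most
$l=\poly(s,T)$ times before we stop, and $l$ does not depend on $\eta_0$.
The choice $\eta_0=2^{-24}18^{-ml}$ justifies all the invariants. Each $r$
lies between $2^{-2^T}$ and $s_1$, so it has a small circuit. Each step
solves positive definite linear systems, which takes polynomially many
arithmetic operations.
\end{proof}

\emph{Choosing a solution.} Suppose that an obstacle system has a solution.
Its finitely many strict conditions then hold with a common margin
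$\sigma>0$. By Lemma~\ref{lem:piece}, the set of such triples
$(x,\sigma,1/\sigma)$ is a Boolean combination of short quadratic
conditions. By Theorem~\ref{thm:ball}(i), some solution lies in $[-R,R]^n$
and has margin $1/R$, where $R=2^{2^{\poly}}$.

The solutions with these two properties form a compact set $\mathcal F$. It
is defined by finitely many inequalities $g\ge0$, with $g$ convex and
differentiable. Let $x^*$ maximise $|x|$ on $\mathcal F$. By convexity, the
polyhedron defined by
\[
 g(x^*)+\nabla g(x^*)\cdot(x-x^*)\ge0\qquad\text{for all }g
\]
is contained in $\mathcal F$. On it,
$2x^*\cdot(x-x^*)\le|x|^2-|x^*|^2\le0$.

Linear programming duality and Carath\'eodory's theorem now give at most $n$
constraints with $g_i(x^*)=0$, and multipliers $\lambda_i>0$, such that
$x^*+\sum_i\lambda_i\nabla g_i(x^*)=0$. By Lemma~\ref{lem:piece} we may
replace each $g_i$ by a convex quadratic with the same value and gradient at
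$x^*$. Its coefficients have a small circuit. So $x^*$ solves a system
\eqref{eq:kkt}, and Lemma~\ref{lem:newton} applies.

\emph{The certificate.} Choose $Z$ for $\nu(x^*)$ by Lemma~\ref{lem:cone}.
Then \ref{z1} holds. Write \ref{z2} as $e_a(x)=0$, $h_b(x)>0$, with short
quadratics $e_a,h_b$. Apply Theorem~\ref{thm:ball}(i) to \eqref{eq:kkt},
with additional variables for the gates and the $1/h_b(x)$. As $x^*$ is
unique, there is a polynomially bounded $L$ for which it satisfies
\begin{equation}\label{eq:gap}
 |e_a(x)|\le\gamma,\qquad h_b(x)\ge2^{-2^L}-\gamma,\qquad
 \|x\|_\infty\le2^{2^L}+\gamma
\end{equation}
with $\gamma=0$.

For any $Z$ and $L$, one can compute a polynomially bounded $T$ such that
solvability of \eqref{eq:gap} with $\gamma=2^{-2^T}$ implies solvability
with $\gamma=0$. Indeed, suppose there is no solution with $\gamma=0$. By
compactness, the solutions with $\gamma\le1$ have $\gamma$ bounded away from
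zero. So the triples $(x,\gamma,1/\gamma)$, together with variables for the
repeated squarings, form a bounded set defined by weak inequalities.
Theorem~\ref{thm:ball}(ii) then bounds $1/\gamma$.

The verifier guesses $Z$, $L$ in unary, and a circuit for a point
$\tilde x$. It checks \ref{z1} in co-NP. With the $\SLP$ oracle it checks
\eqref{eq:gap} at $\tilde x$, for $\gamma=2^{-2^T}$. Acceptance implies
\ref{z2}, so the verifier is sound.

The polynomials in \eqref{eq:gap} have Lipschitz constants at most
$2^{2^{\poly}}$ near $x^*$. So Lemma~\ref{lem:newton} supplies an accepted
circuit of polynomial size whenever the system has a solution. By
Section~\ref{sec:twomem}, the complements of $\UV_2$ and $\OI_2$ lie in
$\Sigma_2[\SLP]$. This completes the proof of Theorem~\ref{thm:one}. \qed

\paragraph{Practical reading.} Over a polyhedral domain, a Euclidean-robust
input may need exponentially many digits (Corollary~\ref{cor:long}). Its
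existence nevertheless has a polynomial-size certificate, built from an
arithmetic circuit and checked with two oracles. Certificates of this kind
cannot cover domains that are balls, unless
$\ER\subseteq\mathrm{NP}^{\mathrm{SAT},\SLP}$.

\section{Summary and open problems}

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
problem & domain & inner norm & status\\
\midrule
$\UV$, $\OI$ & polyhedra & $\ell_1,\ell_\infty$ & $\Pi_2^{\mathrm P}$-complete\\
$\UV$, $\OI$ & polyhedra & $\ell_2$ & $\Pi_2[\SLP]$-complete\\
$\UV$, $\OI$ & polyhedra & $\ell_p$ & $\Pi_2[\SLP]$-hard\\
$\LR$ & polyhedron $\cap$ $\ell_2$ ball & $\ell_1,\ell_\infty$ & $\Sigma_2^{\mathrm P}$-complete\\
$\LR$, additive triggers & $\ell_2$ ball & $\ell_2$ & $\Sigma_2[\ER]$-complete\\
$\LR$ & polyhedron $\cap$ $\ell_p$ ball & $\ell_p$ & $\Sigma_2[\ER]$-hard\\
\bottomrule
\end{tabular}
\caption{The classification. In the rows with $\ell_p$, the exponent is a
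fixed integer $p\ge3$. The weights are constant in every row.}
\end{table}

Three questions remain.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item Are the lower bounds tight for $p\ge3$? The distance to a polyhedron
is then no longer given by quadratic pieces, and our upper bounds do not
apply.
\item What is the complexity of $\OI_2$ when both populations are Euclidean
balls? Its inner block then contains two quadratic constraints.
\item Does continuous repair \cite[Sec.~8]{W} lie in $\Sigma_2[\ER]$?
Eliminating its inputs produces determinants of unbounded degree, whereas
the linearisation in Section~\ref{sec:twomem} needs bounded degree.
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{ABKM} E.~Allender, P.~B\"urgisser, J.~Kjeldgaard-Pedersen,
P.~B.~Miltersen. On the complexity of numerical analysis. \emph{SIAM J.
Comput.} 38, 2009.
\bibitem{BR} S.~Basu, M.-F.~Roy. Bounding the radii of balls meeting every
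connected component of semi-algebraic sets. \emph{J. Symbolic Comput.} 45,
2010.
\bibitem{FK} H.~Fournier, P.~Koiran. Lower bounds are not easier over the
reals: inside PH. \emph{ICALP}, 2000.
\bibitem{FT} A.~Frank, \'E.~Tardos. An application of simultaneous
Diophantine approximation in combinatorial optimization.
\emph{Combinatorica} 7, 1987.
\bibitem{HMMP} T.~Hamm, L.~Meijer, T.~Miltzow, S.~Patro. Oracle separations
for $\R$PH. arXiv:2502.09279.
\bibitem{HJ} R.~J.~Hillestad, S.~E.~Jacobsen. Reverse convex programming.
\emph{Appl. Math. Optim.} 6, 1980.
\bibitem{JKM} P.~Jungeblut, L.~Kleist, T.~Miltzow. The complexity of the
Hausdorff distance. arXiv:2112.04343.
\bibitem{Maragno} D.~Maragno et al. Finding regions of counterfactual
explanations via robust optimization. \emph{INFORMS J. Comput.} 36, 2024.
\bibitem{ML} S.~Marro, M.~Lombardi. Computational asymmetries in robust
classification. arXiv:2306.14326.
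\bibitem{Meiburg} A.~Meiburg. $\ER\subseteq\mathsf{CH}$. arXiv:2610.10514.
\bibitem{MS} T.~Miltzow, R.~F.~Schmiermann. On classifying continuous
constraint satisfaction problems. arXiv:2106.02397.
\bibitem{Mnev} N.~E.~Mn\"ev. The universality theorems on the classification
problem of configuration varieties and convex polytopes varieties.
\emph{Lecture Notes in Math.} 1346, 1988.
\bibitem{PPL} M.~D.~Petkovi\'c, D.~Pokrajac, L.~J.~Latecki. Spherical
coverage verification. arXiv:1109.2361.
\bibitem{Reznick} B.~Reznick. Sums of even powers of real linear forms.
\emph{Mem. Amer. Math. Soc.} 96, 1992.
\bibitem{Schrijver} A.~Schrijver. \emph{Theory of Linear and Integer
Programming}. Wiley, 1986.
\bibitem{Shor} P.~W.~Shor. Stretchability of pseudolines is NP-hard. In
\emph{Applied Geometry and Discrete Mathematics}, AMS, 1991.
\bibitem{Sontag} E.~D.~Sontag. Real addition and the polynomial hierarchy.
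\emph{Inform. Process. Lett.} 20, 1985.
\bibitem{TV} S.~P.~Tarasov, M.~N.~Vyalyi. Semidefinite programming and
arithmetic circuit evaluation. \emph{Discrete Appl. Math.} 156, 2008.
\bibitem{Wright} S.~J.~Wright. Superlinear convergence of a stabilized SQP
method to a degenerate solution. \emph{Comput. Optim. Appl.} 11, 1998.
\bibitem{W} A.~Wurm. Security properties of neural networks as decision
problems. arXiv:2609.39768, 2026.
\end{thebibliography}

\end{document}
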